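# Causal Direction and Causal Effect from Bivariate Continuous-Discrete Data with Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a discrete variable $Y$ affects a continuous variable $X$, and by how much, when the two have hidden common causes and no instrument, proxy or covariate is observed. In our model, $Y$ is selected by a threshold mechanism acting on a hidden variable $U$, and $X$ responds to both $U$ and $Y$. Selection multiplies the density of $U$ by a smoother function and leaves its fine structure in place, whereas a causal effect moves that structure. We derive three theorems from this, for confounder densities that are generic under a Gaussian perturbation of any finite smoothness. First, the effects of $Y$ on the location of $X$ and on the loading of $U$ are identifiable, although the selection mechanism and the noise laws are unknown. This also decides the causal direction. Second, without outcome noise, an arbitrary smooth increasing response is identifiable, and with it every individual counterfactual. Third, a cross-correlation estimator attains the optimal rate for a location effect, which we determine. For rough outcome densities and smooth selection, this rate is faster than $n^{-1/2}$, and randomizing $Y$ would not improve its exponent.

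## 1 Introduction

Suppose that patients with a disease have higher levels of a biomarker than healthy people. The disease may raise the biomarker, or a high level may trigger the disease. In either case a hidden condition may also drive both. The practical question is how much of the observed difference the disease causes.

Maeda, Shimizu and Matsui (2025) found observable signatures of the two directions. A threshold mechanism $X\to Y$ makes the density ratio of the two classes monotonic, and an additive effect $Y\to X$ makes the classes a location-shift family. Their analysis excludes hidden common causes, which they name as a limitation.

Under confounding the two signatures are superimposed, and separating them looks impossible. For example, let $Y$ be a fair coin and $X\mid Y=y\sim\mathcal N(y,1)$. For any $\mu$, put $U=X-\mu Y$. Then $P(Y=1\mid U=u)$ is logistic in $u$. So every effect $\mu$, combined with threshold selection on $U$, explains the same data.

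We show that this ambiguity is non-generic among densities of finite smoothness. It disappears when the density of $U$ is perturbed at random, however slightly and on however short an interval. We prove the following.

- In the model $X=\mu_Y+\lambda_YU+N_Y$, the parameters $\mu_y,\lambda_y$ and the average causal effect are identifiable. The noise may have any common law, or any symmetric laws depending on $Y$, provided the characteristic functions are nonzero almost everywhere. Our smoothness condition on the selection mechanism is sharp (Section 6.1).
- In the model $X=g_Y(U)$, the response function is the only smooth map along which the density ratio is smooth. This identifies individual counterfactuals (Section 6.2).
- We determine the optimal rate for estimating a location effect. It has four regimes, and in two of them the lower bound already holds for randomized experiments (Section 8).

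The estimator is described in Section 7. All proofs are in Appendix A.

## 2 Related Studies

**Causal discovery from mixed data.** The identifiability results of Zeng et al. (2022), Yao et al. (2025), Maeda et al. (2025) and Mishra and Mitra (2026) assume that there is no hidden confounder. Zeng et al. (2026) allow cause and effect to be latent, but not confounded. Non-Gaussianity helps against confounding when the treatment is linear in the confounder (Hoyer et al., 2008; Lewbel et al., 2024), which a thresholded treatment is not.

**Selection models.** Confounded effects of a discrete treatment are usually identified through parametric laws (Heckman, 1978), instruments or proxies (Carneiro et al., 2003; Vuong and Xu, 2017), or nonlinearity in covariates (Pan et al., 2024). Without exclusion restrictions, D'Haultfœuille and Maurel (2013) use selection that stops depending on the outcome in its tail, and Honoré and Hu (2020) obtain bounds. Cai et al. (2025) characterize the classes of propensities and outcome laws that make average effects identifiable. Our argument uses no third variable, parametric family or tail condition. It uses the fact that both classes inherit the same fine structure. To our knowledge, this source of identification and the resulting rates are new.

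**Sources of the ideas.** Estimating a delay from the phase of a cross-spectrum is classical (Knapp and Carter, 1976). Hoffmann et al. (2013) use roughness to find the lag between two semimartingales regardless of their drifts. Delaigle and Hall (2016) remove unknown symmetric noise by passing to the phase of a characteristic function, and argue that irregular distributions are typical. Janzing et al. (2012) exploit an input density that is unrelated to the mechanism. Lemma 1 is a statement of Wiener–Wintner type. Fast shift estimation for a known irregular shape is studied by Ibragimov and Has'minskii (1981) and Arias-Castro and Zheng (2020). Here the shape is unknown, and it differs between the classes.

## 3 Preliminaries

We write $\hat f(\omega)=\int f(x)e^{-i\omega x}dx$ and $I=[0,2\pi]$. The Sobolev space $H^\beta$ has squared norm $\int(1+\omega^2)^\beta|\hat f|^2$. The variable $Y$ takes finitely many values. We compare a reference value $0$ with any other value, which we call $1$.

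**Definition 1 (Warped density ratio).** Let $q_y(x)=P(Y=y)\,p_{X|Y}(x\mid y)$. For an increasing diffeomorphism $h$ of $\mathbb R$, put
$$G_h(x)=\frac{q_1(h(x))\,h'(x)}{q_0(x)}.$$

For $h=\mathrm{id}$, this is a constant multiple of the density ratio of Maeda et al.

**Definition 2 (Generic perturbation).** Fix $\alpha>0$. Let $\theta_1,\theta_2,\dots$ be independent standard circular complex Gaussians, with $\theta_{-k}=\overline{\theta_k}$, and put
$$W(u)=\sum_{k\ne0}c_k\theta_ke^{iku},\qquad c_k=|k|^{-\alpha-1/2}.$$

This is the usual Matérn-type random function of smoothness $\alpha$. Its law plays the role that Lebesgue measure plays on a finite-dimensional parameter space. In statements made *for almost every $W$*, all other parts of the model may be chosen after $W$ is known.

**Definition 3 (Phase correlation).** Let $\Pi(z)=z^2/|z|^2$, with $\Pi(0)=0$. For $m\in\mathbb R$ and $l>0$, put
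$$A(m,l)=\lim_{\Omega\to\infty}\frac1\Omega\int_0^\Omega e^{2im\omega/l}\,\Pi\big(\hat q_1(\omega/l)\big)\,\overline{\Pi\big(\hat q_0(\omega)\big)}\,d\omega$$
whenever the limit exists.

## 4 Model

### 4.1 The model for selection

Let $U$ be a hidden real variable, and let $b_y(u)\,du=P(U\in du,\,Y=y)$.

**Assumption 1 (Smooth selection from a generic confounder).** For some $\beta>0$ and every $y$,
$$b_y=a_y+v_yW,\qquad \int v_0v_y>0,$$
where $a_y\in H^\beta$ and $v_y\in H^\beta\cap L^\infty$ are real, and $v_y$ vanishes outside $I$.

The basic example is as follows. Let $U$ have density $p=p_0+vW$, where $p_0,v\in H^\beta\cap L^\infty$ and the window $v$ vanishes outside $I$. Let $Y$ be a function of finitely many indicators $\mathbb I[f_i(U)+\xi_i\ge0]$, with $f_i$ monotonic and the noises $\xi_i$ independent of $U$. This is the threshold mechanism of Maeda et al., applied to the confounder. With $\eta_y(u)=P(Y=y\mid U=u)$, we get $a_y=p_0\eta_y$ and $v_y=v\eta_y$.

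These products lie in $H^\beta$ if $\eta_y$ has $\lceil\beta\rceil$ bounded derivatives, as for logit and probit selection. For $\beta<1/2$ they lie in $H^\beta$ for *every* threshold mechanism, because $\eta_y$ has bounded variation. The integral condition says only that the classes overlap somewhere in the window. The strength of confounding is unrestricted.

The form $a_y+v_yW$ is preserved under mixing, so $p_0$, $v$ and $\eta_y$ may also depend on further hidden variables. The interval $I$ only fixes an origin and a unit.

### 4.2 The model where $Y$ is a cause of $X$

We observe $X=X(Y)$, where $X(y)$ is the outcome under the intervention $Y=y$. In the first two cases,
$$X(y)=\mu_y+\lambda_yU+N_y,\qquad \lambda_y>0,\quad(\mu_0,\lambda_0)=(0,1).$$
Each noise $N_y$ is independent of $(U,Y)$, and its law $\nu_y$ satisfies $\hat\nu_y\neq0$ almost everywhere. This allows zero noise, generalized normal noise, and any noise with an exponential moment. In particular, the observed densities may be analytic.

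**Case 1: Location effect.** All $\lambda_y=1$, and the noises have a common law of arbitrary shape.

**Case 2: Heterogeneous effect.** The $\lambda_y$ are arbitrary, and the $\nu_y$ are arbitrary laws symmetric about $0$.

**Case 3: Nonlinear effect.** Here $X(y)=g_y(U)$, where $g_0=\mathrm{id}$ and each $g_y$ is an increasing $C^{r+1}$ diffeomorphism of $\mathbb R$, for an integer $r>\max(1,\alpha)$. In place of Assumption 1, we assume that $U$ has density $p=p_0+vW$, that $v$ vanishes outside $I$, and that $p_0,v,\eta_y\in C^r$ with $\eta_y>0$.

### 4.3 The models where $Y$ is not a cause of $X$

The model $X\to Y$, with or without further hidden causes, is Case 1 with $X=U$. Pure confounding is Case 1 with $X=U+N$. In both, $(\mu_y,\lambda_y)=(0,1)$ for all $y$. These two models coincide when $N=0$, and we do not try to separate them.

**Example.** Case 2 is a one-factor version of the schooling model of Willis and Rosen (1979). Ability $U$ influences college attendance $Y$. Attendance changes the level of earnings, the return to ability, and the spread of earnings.

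## 5 Genericity Analysis

### 5.1 Whiteness at high frequencies

Put $B_y(\omega)=\omega^{\alpha+1/2}\hat b_y(\omega)$ for $\omega>0$. Along the frequency axis, $B_0$ and $B_1$ behave like correlated stationary Gaussian processes. Rescaling the frequency of one of them destroys the correlation.

**Lemma 1 (Asymptotic whiteness).** *Fix Lipschitz functions $F_0,F_1:\mathbb C\to\mathbb C$. For almost every $W$, the following holds for all $b_0,b_1$ satisfying Assumption 1 with $\beta\ge\alpha$, and all $\rho>0$. Let $(\zeta_0,\zeta_1)$ be a centered circular Gaussian vector with*
$$E|\zeta_y|^2=2\pi\int v_y^2,\qquad E\zeta_1\overline{\zeta_0}=2\pi\,\mathbb I[\rho=1]\int v_0v_1 .$$
*Then, uniformly for $t$ in bounded sets,*
$$\frac1\Omega\int_0^\Omega e^{it\omega}\Big\{F_1(B_1(\rho\omega))F_0(B_0(\omega))-EF_1(\zeta_1)F_0(\zeta_0)\Big\}d\omega\longrightarrow0 .$$
*If $\rho=1$ and $\beta>\alpha$, the convergence is also uniform over $\|a_y\|_{H^\beta},\|v_y\|_{H^\beta},\|v_y\|_\infty\le L$.*

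**Corollary 1 (A single peak).** *For almost every $W$, under Assumption 1 with $\beta\ge\alpha$, the limit*
$$\lim_{\Omega\to\infty}\frac1\Omega\int_0^\Omega e^{it\omega}\,\Pi(\hat b_1(\rho\omega))\,\overline{\Pi(\hat b_0(\omega))}\,d\omega$$
*exists for all $\rho>0$ and $t\in\mathbb R$. It is positive at $(\rho,t)=(1,0)$ and zero elsewhere.*

### 5.2 Absence of repeated patterns

**Lemma 2 (No smooth copies).** *Let $r>\max(1,\alpha)$ be an integer. For almost every $W$, there is no open interval on which*
$$W=f_0+f_1\cdot(W\circ\varphi)$$
*with $f_0,f_1,\varphi\in C^r$ and $\varphi(u)-u\notin2\pi\mathbb Z$ throughout the interval.*

## 6 Identifiability

### 6.1 Location and heterogeneous effects

**Theorem 1 (Identifiability under hidden confounding).** *For almost every $W$, the following holds under Assumption 1.*

*(a) Let $\beta\ge\alpha$. In Case 1, $A(m,1)\ne0$ exactly when $m=\mu_1$. In Case 2, $A(m,l)\ne0$ exactly when $(m,l)=(\mu_1,\lambda_1)$. Hence the law of $(X,Y)$ determines every $(\mu_y,\lambda_y)$, without knowledge of $\alpha$, $W$, the selection mechanism, the noise laws, or which of the two cases holds. If first moments exist, it also determines the average effect*
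$$E[X(y)-X(0)]=\mu_y+(\lambda_y-1)\,E\!\left[\frac{X-\mu_Y}{\lambda_Y}\right].$$

*(b) Let $\beta<\alpha$. Then every law generated in Case 1 is also generated in Case 1 with any other value of $\mu_1$.*

Thus $Y\to X$, acting on a location or a loading, is distinguishable from both $X\to Y$ and pure confounding.

Symmetry in Case 2 cannot be weakened to mean zero. Take $\nu_0=\delta_0$ and $\nu_1=\frac12\delta_t+\frac12\mathcal N(-t,1)$, with $\lambda_1=1$. The Gaussian component can be absorbed into $a_1$, so the same law arises with no noise and effect $\mu_1+t$.

### 6.2 Nonlinear effects

**Theorem 2 (Identifiability of counterfactuals).** *For almost every $W$, the following holds in Case 3. Let $O=\{v\neq0,\ p>0\}$, and let $h$ be an increasing $C^{r+1}$ diffeomorphism. Then $G_h$ is positive and $C^r$ on $O$ if and only if $h=g_1$ on $O$.*

*Consequently, if $P(U\in O)=1$, the law of $(X,Y)$ determines every counterfactual $X(y)=g_y(g_Y^{-1}(X))$ almost surely.*

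Here the competing explanations need not be generic. They need only have positive $C^r$ selection probabilities and $C^{r+1}$ responses.

## 7 Method

We now estimate $\mu=\mu_1$ in Case 1 with binary $Y$, from $n$ independent observations. Fix a smooth function $\psi\ge0$, not identically zero, supported in $[1,2]$.

> **Algorithm 1: Fine-structure alignment**
>
> **Input:** data, a bound $L\ge|\mu|$, a frequency $\Omega$, a threshold $\epsilon_n$.
>
> 1. Take disjoint subsamples $D_0,D_1$ of size $n'=\lfloor n/2\rfloor$. Put $Q_y(\omega)=\frac1{n'}\sum_{j\in D_y}\mathbb I[Y_j=y]e^{-i\omega X_j}$.
> 2. Put $T_n(t)=\int\psi(\omega/\Omega)\,Q_1(\omega)\overline{Q_0(\omega)}\,e^{i\omega t}d\omega$.
> 3. Let $\hat\mu$ maximize $\operatorname{Re}T_n(t)$ over $|t|\le L+1$.
> 4. Return $\hat\mu$, and report $Y\to X$ if $|\hat\mu|>\epsilon_n$.

**Steps 1 and 2: Removing selection.** The function $T_n$ is a band-pass filtered histogram of the differences between observations from the two classes. The filter discards the low frequencies, where selection imitates a shift.

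**Steps 3 and 4: Locating the effect.** The remaining frequencies align at $t=\mu$. A larger $\Omega$ reduces the confounding bias but leaves less signal.

## 8 Optimal Rates

Fix $\gamma\ge0$ and $\alpha<\beta\le\alpha+1$. Let $\mathcal M(W)$ consist of the Case 1 models with binary $Y$ that satisfy Assumption 1 and the following bounds:

- $|\mu|$, $\|a_y\|_{H^\beta}$, $\|v_y\|_{H^\beta}$, $\|v_y\|_\infty$ and $\|b_y\|_\infty$ are at most $L$, and $\int v_0v_1\ge1/L$.
- For $\omega\ge L$, the function $w=|\hat\nu|^2$ is $C^2$, with $w\ge\omega^{-2\gamma}/L$ and $|w^{(j)}|\le L\omega^{-2\gamma-j}$ for $j=0,1,2$.

Zero noise has $\gamma=0$, and Laplace noise has $\gamma=2$. Let $s=\alpha+\gamma$ be the smoothness of the observed densities, and let $d=\beta-\alpha$ be the smoothness gap. Define $\kappa$ and $\Omega$ by the following table.

| Regime | Range | Exponent $\kappa$ | Frequency $\Omega$ |
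|---|---|---|---|
| 1 | $s\le\frac14$ | $\dfrac2{4s+1}$ | $n^{2/(4s+1)}/\log^5n$ |
| 2 | $\frac14<s\le1,\ d\ge\frac12$ | $\dfrac3{4s+2}$ | $n^{1/(2s+1)}$ |
| 3 | $s>1,\ d\ge\frac12$ | $\dfrac{1+d}{2s+2d}$ | $n^{1/(2s+2d)}$ |
| 4 | $s>\frac14,\ d<\frac12$ | $\dfrac{2+2d}{4s+2d+1}$ | $n^{2/(4s+2d+1)}$ |

Let $\ell_n=\log^5n$ if $s\le\frac14$ or $s=1$, and $\ell_n=1$ otherwise.

**Theorem 3 (Optimal estimation of the effect).**

*(a) For almost every $W$ there is $C_W<\infty$ such that, for all large $n$, Algorithm 1 satisfies*
$$\sup_{\mathcal M(W)}E|\hat\mu-\mu|\le C_W\,\ell_n\,n^{-\kappa}.$$

*(b) Let $L$ be large enough. There is $c>0$ such that, for all large $n$ and every estimator $\tilde\mu$,*
$$\sup_{\mathcal M(W)}E|\tilde\mu-\mu|\ge c\,\ell_n^{-1}n^{-\kappa}$$
*for a set of $W$ of probability at least $1/4$. In regimes 1 and 2, this remains true when the supremum is restricted to randomized experiments, in which $Y$ is a fair coin independent of $U$.*

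For example, take a confounder density as rough as Brownian motion ($\alpha=\frac12$), Lipschitz selection ($\beta=1$) and no noise. The optimal rate is $n^{-3/4}$, with or without confounding.

With $\epsilon_n=n^{-\kappa}\log^6n$, Markov's inequality shows that Step 4 is correct with probability tending to one whenever $\mu=0$ or $|\mu|>2\epsilon_n$.

## 9 Conclusion

Threshold selection and causation can generically be separated using the law of $(X,Y)$ alone. The effect is identifiable, and for rough densities and smooth selection it can be estimated at the rate of a randomized experiment.

The results have limits. The confounder density must have finite smoothness, so an exactly Gaussian confounder is excluded, and the constants deteriorate as its fine structure becomes faint. The rates cover location effects with ordinary smooth noise, and the choice of $\Omega$ uses $s$ and $d$. We report no experiments.

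## Appendix A: Proofs

The constants $C,c>0$ may depend on fixed parameters. The constant $C_W$ may also depend on $W$, and is almost surely finite.

### A.1 Preliminary estimates

For $\Omega\ge2$, put $W_\Omega(u)=\sum_{\Omega/2\le k\le4\Omega}c_k\theta_ke^{iku}$.

**Supremum norms.** For deterministic $|x_k|\le c_k$ and every $j\ge1$,
$$\Big(E\Big\|\sum_{k\ge K}x_k\theta_ke^{iku}\Big\|_\infty^j\Big)^{1/j}\le C_jK^{-\alpha}\sqrt{\log 2K}.\tag{1}$$
Indeed, by Bernstein's inequality for trigonometric polynomials, the supremum of a block $K'\le k<2K'$ is at most twice its maximum on $O(K')$ equally spaced points. At each point the block is Gaussian with variance $O(K'^{-2\alpha})$. Summing over dyadic blocks gives (1).

For large $j$, the $j$th power of (1) is summable in $K$. So almost surely the series for $W$ converges uniformly, and $\|W-W_\Omega\|_\infty\le C_W$.

**Fourth moments.** For all $\Omega\geq 2$,
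$$\|W_\Omega\|_{L^4(I)}\le C_W\Omega^{-\alpha}.\tag{2}$$
The left side has mean $O(\Omega^{-\alpha})$. Since $\|f\|_4^2\le\|f\|_2\|f\|_\infty$, it is $O(\Omega^{-\alpha-1/4})$-Lipschitz in $\theta$. By Gaussian concentration, it exceeds $C\Omega^{-\alpha}$ with probability at most $e^{-c\sqrt\Omega}$. Each unit interval of $\Omega$ gives $O(1)$ distinct functions $W_\Omega$, so the Borel–Cantelli lemma proves (2).

**Localization.** If $b=a+vW$, then
$$\|\hat b-\widehat{vW_\Omega}\|_{L^2[\Omega,2\Omega]}\le C_W\big(\|\hat a\|_{L^2(|\omega|\ge\Omega/2)}+\|\hat v\|_{L^2(|\omega|\ge\Omega/2)}\big).\tag{3}$$
To see this, split $v=v_{\rm lo}+v_{\rm hi}$ at frequency $\Omega/2$. The transform of $v_{\rm lo}(W-W_\Omega)$ vanishes on $[\Omega,2\Omega]$, and $\|v_{\rm hi}(W-W_\Omega)\|_2\le C_W\|v_{\rm hi}\|_2$.

For $a,v\in H^\beta$, the right side of (3) is $o(\Omega^{-\beta})$. It is $O(\Omega^{-\beta})$ uniformly on $H^\beta$-balls.

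### A.2 Proof of Lemma 1

We approximate $B_y$ by a process with a finite range of dependence, prove the limit for that process, and transfer it back.

**Step 1: Approximation.** Put $\|f\|_*=\|(1+|u|)f\|_{L^4(\mathbb R)}$. Fix a countable $\|\cdot\|_*$-dense set $\mathcal D\ni0$ of functions with $\hat f\in C_c^\infty$. For $f\in\mathcal D$, let
$$Z_f(\omega)=\sum_{k\ge1}\theta_k\hat f(\omega-k).$$
Almost surely $|\theta_k|=O(\sqrt{\log k})$. Also $\omega^{\alpha+1/2}c_k=1+O(1/\omega)$ when $\omega-k$ is bounded. Hence $\omega^{\alpha+1/2}\widehat{fW_\Omega}-Z_f\to0$ uniformly on $[\Omega,2\Omega]$.

Hölder's inequality and (2) give $\|(v_y-f)W_\Omega\|_2\le C_W\|v_y-f\|_*\Omega^{-\alpha}$. Combining this with (3) and summing over dyadic intervals,
$$\frac1\Omega\int_0^\Omega|B_y-Z_f|^2\le C_W\|v_y-f\|_*^2+o(1).\tag{4}$$
Taking $f=0$ shows that $B_y$ has bounded mean square.

**Step 2: Concentration.** Fix $f_0,f_1\in\mathcal D$, and put $\Phi(\omega)=F_1(Z_{f_1}(\rho\omega))F_0(Z_{f_0}(\omega))$. We claim that, almost surely,
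$$\frac1\Omega\int_0^\Omega e^{it\omega}(\Phi-E\Phi)\,d\omega\to0\tag{5}$$
uniformly for $(\rho,t)$ in compact subsets of $(0,\infty)\times\mathbb R$.

Composing each $F_y$ with the projection onto the disc of radius $R$ changes the left side by at most $CR^{-1}(1+\Omega^{-1}\sum_{k\le C\Omega}|\theta_k|^3)$. By the strong law of large numbers, we may therefore assume that the $F_y$ are bounded. It then suffices to take $\Omega$ an integer.

The left side of (5) depends on $O(\Omega)$ of the $\theta_k$. Each of them affects $\Phi$ on a set of bounded length, and so changes the average by $O(1/\Omega)$. By McDiarmid's inequality, the modulus of the average exceeds $\Omega^{-1/4}$ with probability at most $4e^{-c\sqrt\Omega}$.

Apply the Borel–Cantelli lemma on a grid of mesh $\Omega^{-2}$ in $(\rho,t)$. Almost surely the average is $O(\Omega\sqrt{\log\Omega})$-Lipschitz in $(\rho,t)$, so (5) follows. As $\mathcal D$ is countable, (5) holds for all $f_0,f_1$ simultaneously.

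**Step 3: Transfer.** For large $\omega$,
$$EZ_f(\omega)\overline{Z_{f'}(\omega)}=\langle f,f'\rangle_\omega:=\sum_{k\in\mathbb Z}\hat f(\omega-k)\overline{\hat f'(\omega-k)}.$$
Parseval's identity, applied to the periodization of $f(u)e^{-i\omega u}$, gives
$$\langle f,f\rangle_\omega\le2\pi\Big(\sum_j\|f\|_{L^2(I+2\pi j)}\Big)^2\le C\|f\|_*^2,\qquad\langle v_y,v_{y'}\rangle_\omega=2\pi\int v_yv_{y'}.$$
If $\rho\ne1$, then $Z_{f_1}(\rho\omega)$ and $Z_{f_0}(\omega)$ are independent for large $\omega$.

Choose $\|v_y-f_y\|_*\le\varepsilon\le1$. For large $\omega$, the covariance matrix of $(Z_{f_0}(\omega),Z_{f_1}(\rho\omega))$ is within $O(\varepsilon)$ of that of $(\zeta_0,\zeta_1)$. The two vectors can thus be coupled within $O(\sqrt\varepsilon)$ in $L^2$, so
$$E\Phi(\omega)=EF_1(\zeta_1)F_0(\zeta_0)+O(\sqrt\varepsilon).$$
By (4) and the Cauchy–Schwarz inequality, replacing $Z_{f_y}$ by $B_y$ in $\Phi$ changes its average by $O(\varepsilon)+o(1)$. Use (5) and let $\varepsilon\to0$.

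Under the bounds by $L$, the functions $v_y$ form a precompact set in $L^2(I)$ and are uniformly bounded. They are therefore precompact for $\|\cdot\|_*$, and finitely many $f_y$ suffice for each $\varepsilon$. When $\beta>\alpha$, the $o(1)$ in (4) is uniform by (3). This proves the last assertion. ∎

### A.3 Proof of Corollary 1

Let $\Pi_\delta(z)=z^2/(|z|^2+\delta^2)$ and $R_\delta(z)=\delta^2/(|z|^2+\delta^2)$. Both are Lipschitz, and $|\Pi-\Pi_\delta|\le R_\delta$. Apply Lemma 1 to the pairs $(\Pi_\delta,\overline{\Pi_\delta})$, $(R_\delta,1)$ and $(1,R_\delta)$, for $\delta=1,\frac12,\frac13,\dots$.

We have $\Pi(B_y)=\Pi(\hat b_y)$, and $ER_\delta(\zeta_y)\to0$ because $v_y\ne0$. So the limit exists and equals $\mathbb I[t=0]\,E\Pi(\zeta_1)\overline{\Pi(\zeta_0)}$.

If $\rho\ne1$, this is zero by independence and circular symmetry. If $\rho=1$, the $\zeta_y$ have a real correlation $\varrho\in(0,1]$. Mehler's formula on $\mathbb R^2$ then gives the expectation as $\sum_j\varrho^j\|\Pi^{[j]}\|^2>0$, where $\Pi^{[j]}$ is the Hermite component of $\Pi$ of degree $j$. ∎

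### A.4 Proof of Lemma 2

Choose $\alpha'$ with $\alpha/r<\alpha'<\min(1,\alpha)$. By Kolmogorov's criterion, $W$ is almost surely $\alpha'$-Hölder. Shrinking the interval and taking a countable union, it suffices to exclude the following event for fixed $R$ and fixed closed intervals $J,J'$ that are disjoint modulo $2\pi$:

> The identity holds on $J$ with $\varphi(J)\subset J'$, the $C^r$ norms of $f_0,f_1,\varphi$ are at most $R$, and the $\alpha'$-Hölder norm of $W$ is at most $R$.

**Step 1: Covering.** A $C^r$ ball has a uniform $\delta$-net of size $\exp(C\delta^{-1/r})$ (Kolmogorov and Tikhomirov, 1959). Take such nets for $f_0$, $f_1$ and the admissible $\varphi$, with $\delta=c\varepsilon^{1/\alpha'}$. On the event, $W|_J$ is within $\varepsilon$ of one of $\exp(C\varepsilon^{-1/(r\alpha')})$ functions that depend only on $W|_{J'}$.

**Step 2: Small balls.** Fix a smooth nonzero bump $\phi$ with integral zero and support shorter than $J$. Place $N$ disjoint translates $\phi_1,\dots,\phi_N$ of $N^{-\alpha}\phi(N\cdot)$ in $J$, and extend them periodically. For integers $j\geq0$, the periodic $H^j$ norm of $\sum x_i\phi_i$ is at most $C_jN^{j-\alpha-1/2}|x|$. By interpolation, its $H^{\alpha+1/2}$ norm is at most $C|x|$.

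On functions of mean zero, this norm is equivalent to the Cameron–Martin norm of $W$. Hence $W$ has the law of $W'+c\sum\vartheta_i\phi_i$, where the $\vartheta_i$ are independent standard normals, independent of a Gaussian process $W'$.

Condition on $W'$, which fixes $W|_{J'}$. Evaluating at the peaks of the bumps shows that any ball of radius $\varepsilon=c'N^{-\alpha}$ contains $W|_J$ with probability at most $2^{-N}$, if $c'$ is small. So the event has probability at most $\exp(CN^{\alpha/(r\alpha')})2^{-N}$, which tends to zero. ∎

### A.5 Proof of Theorem 1

(a) We have $\hat q_y(\omega)=e^{-i\mu_y\omega}\hat b_y(\lambda_y\omega)\hat\nu_y(\omega)$, and $\Pi$ is multiplicative. In Case 2, $\Pi(\hat\nu_y)=1$ almost everywhere. In Case 1 with $l=1$, the two noise factors cancel almost everywhere. In both situations, the integrand defining $A(m,l)$ is
$$e^{2i(m-\mu_1)\omega/l}\,\Pi\big(\hat b_1(\lambda_1\omega/l)\big)\,\overline{\Pi\big(\hat b_0(\omega)\big)}.$$
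Corollary 1 gives the two claims about $A$.

The following rule is therefore correct in both cases. If $A(m,1)\ne0$ for some $m$, return $(m,1)$. Otherwise return the unique point where $A\ne0$. The formula for the average effect is immediate in Case 1. In Case 2 it follows from $E[(X-\mu_Y)/\lambda_Y]=EU$.

(b) Apply (2) and (3) to $v_1W$, and sum over dyadic $\Omega$ with weights $\Omega^{2\beta}$. Since $\beta<\alpha$, this gives $v_1W\in H^\beta$, and so $b_1\in H^\beta$. Then $b_1(\cdot+t)=\tilde a_1+v_1W$ with $\tilde a_1\in H^\beta$. Replacing $(b_1,\mu_1)$ by $(b_1(\cdot+t),\mu_1+t)$ leaves $q_1$ unchanged. ∎

### A.6 Proof of Theorem 2

Put $\varphi=g_1^{-1}\circ h$. Then
$$G_h=\frac{(p\circ\varphi)(\eta_1\circ\varphi)\varphi'}{p\,\eta_0}.$$
If $h=g_1$ on $O$, this equals $\eta_1/\eta_0$ there, which is positive and $C^r$.

Conversely, let $G_h$ be positive and $C^r$ on $O$. Then $p=F\cdot(p\circ\varphi)$ on $O$ with $F\in C^r$, so
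$$W=\frac{F\cdot(p_0\circ\varphi)-p_0}{v}+\frac{F\cdot(v\circ\varphi)}{v}\,(W\circ\varphi).$$
Suppose that $\varphi(u_0)\ne u_0$ for some $u_0\in O\subset(0,2\pi)$. If $\varphi(u_0)-u_0\notin2\pi\mathbb Z$, this identity contradicts Lemma 2 near $u_0$. Otherwise $\varphi(u_0)\notin I$, so the second term vanishes near $u_0$. This contradicts Lemma 2 with $f_1=0$ and the map $u\mapsto u+\pi$.

Any competing explanation $(\tilde g_y,\tilde\eta_y)$ has $G_{\tilde g_1}=\tilde\eta_1/\tilde\eta_0$ on $O$. So $\tilde g_1=g_1$ on $O$, and likewise for every $y$. If $U\in O$ almost surely, the counterfactuals agree. ∎

### A.7 Proof of Theorem 3(a)

Fix $W$ satisfying (2), (3) and Lemma 1 for $F_1(z)=z$, $F_0(z)=\bar z$. Constants may now depend on $W$. All bounds are uniform over $\mathcal M(W)$ and $|t|\le L+1$.

**Step 1: Shape of the mean.** Put $M(\omega)=\psi(\omega/\Omega)w(\omega)\omega^{-2\alpha-1}$. Then
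$$T(t):=ET_n(t)=\int MB_1\overline{B_0}\,e^{i\omega(t-\mu)}d\omega.$$
Define $S(t)$ in the same way, with $B_1\overline{B_0}$ replaced by $2\pi\int v_0v_1$. The function $\omega^jM$ is supported in $[\Omega,2\Omega]$ and has total variation $O(\Omega^{j-2s-1})$. Integration by parts and Lemma 1 give
$$|T^{(j)}-S^{(j)}|=o(\Omega^{j-2s}),\qquad j=0,2.\tag{6}$$
Since $M\ge c\,\Omega^{-2s-1}\psi(\omega/\Omega)$,
$$\begin{aligned}\operatorname{Re}\{S(\mu)-S(t)\}&\ge c\,\Omega^{-2s}&&\text{if }|t-\mu|\ge1/(2\Omega),\\-\operatorname{Re}S''(t)&\ge c\,\Omega^{2-2s}&&\text{if }|t-\mu|\le1/(2\Omega).\end{aligned}\tag{7}$$

**Step 2: Confounding bias.** We show that
$$|\operatorname{Re}T'(\mu)|\le C\Omega^{1-2s-d}.\tag{8}$$
Let $M_1=\omega\psi(\omega/\Omega)w$, so that $\operatorname{Re}T'(\mu)=-\operatorname{Im}\int M_1\hat b_1\overline{\hat b_0}$. By (2) and (3), replacing each $b_y$ by $v_yW_\Omega$ costs $O(\Omega^{1-2\gamma-\alpha-\beta})$, which is the order in (8).

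As $M_1$ is real, $2i$ times the imaginary part of the new integral equals
$$\iint\hat M_1(z)\,W_\Omega(u+z)\overline{W_\Omega(u)}\,\big[v_1(u+z)v_0(u)-v_0(u+z)v_1(u)\big]\,du\,dz.$$
The bracket vanishes for $u\notin I$. Its $L^2(du)$ norm is at most $C|z|^d$, because $d\le\min(\beta,1)$. By Hölder's inequality and (2), the inner integral is at most $C|\hat M_1(z)|\Omega^{-2\alpha}|z|^d$.

Finally, $|M_1^{(j)}|\le C\Omega^{1-2\gamma-j}$ for $j\le2$. Plancherel's identity gives
$$\int|\hat M_1(z)|\,|\Omega z|^d\,dz\le\big\|(1+\Omega|z|)^2\hat M_1\big\|_2\,\big\|(1+\Omega|z|)^{-1}\big\|_2\le C\Omega^{1-2\gamma}.$$
This proves (8).

**Step 3: Sampling error.** For $j\le2$, the quantity $\Omega^{-j}T_n^{(j)}(t)$ is the average over $D_1\times D_0$ of
$$\mathbb I[Y=1,Y'=0]\,\Psi_j(t-X+X'),\qquad\Psi_j(x)=\int(i\omega/\Omega)^j\psi(\omega/\Omega)e^{i\omega x}d\omega.$$
Here $\|\Psi_j\|_1\le C$ and $\|\Psi_j\|_2^2+\|\Psi_j\|_\infty\le C\Omega$. Also $q_y\le L$.

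Take the Hoeffding decomposition. The summands of its two linear terms are bounded by $C$. Their variance is at most $C\int_\Omega^{2\Omega}(|\hat q_0|^2+|\hat q_1|^2)\le C\Omega^{-2s}$, by (2) and (3). The degenerate kernel is bounded by $C\Omega$, and so are its conditional second moments given either argument. Hence
$$\operatorname{Var}\big(T_n^{(j)}(t)\big)^{1/2}\le C\Omega^{j-2s}\delta_n,\qquad\delta_n=n^{-1/2}\Omega^s+n^{-1}\Omega^{2s+1/2}.\tag{9}$$

We use this consequence of Giné et al. (2000, Theorem 3.3). Let $h$ be a real degenerate kernel whose conditional second moments are at most $\sigma^2$. For two independent samples of size $n'$ and $x\ge1$,
$$P\Big(\Big|\sum\sum h\Big|>x^2(\|h\|_\infty+2n'\sigma)\Big)\le Ce^{-x/C},$$
with $C$ universal.

Apply this with $x=C\log n$ to real and imaginary parts, and apply Bernstein's inequality to the linear terms. Since $\Omega\le n^2$ and each $\Psi_j$ is $C\Omega^2$-Lipschitz, a union bound over a grid of mesh $n^{-6}$ suffices. With probability at least $1-n^{-2}$,
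$$\sup_t|T_n^{(j)}-T^{(j)}|\le C\Omega^{j-2s}\delta_n\log^2n,\qquad j=0,2.\tag{10}$$

**Step 4: Conclusion.** In each regime, $\delta_n\log^2n\to0$. On the event (10), relations (6) and (7) force $|\hat\mu-\mu|\le1/(2\Omega)$, so $\operatorname{Re}T_n'(\hat\mu)=0$. They also give $-\operatorname{Re}T_n''\ge c\,\Omega^{2-2s}$ between $\mu$ and $\hat\mu$. Therefore
$$|\hat\mu-\mu|\le C\Omega^{2s-2}|\operatorname{Re}T_n'(\mu)|.$$
By (8) and (9),
$$E|\hat\mu-\mu|\le C\big(\Omega^{-1-d}+n^{-1/2}\Omega^{s-1}+n^{-1}\Omega^{2s-1/2}+n^{-2}\big).$$
Substituting $\Omega$ from the table proves the claim. ∎

### A.8 Proof of Theorem 3(b)

We join a model with effect $0$ to a model with effect $t\in(0,1]$ by a path. We then show that the law of the data, averaged over $W$, hardly changes along the path.

In regimes 1 and 2, set $\iota=1$ and reset $\Omega=0$. In regimes 3 and 4, set $\iota=0$ and keep $\Omega$ from the table. We will have $t\Omega^{1+d}\le1$.

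**Step 1: The path.** Let $p_*$ be the Cauchy density, and take $\hat\nu(\omega)=(1+\omega^2)^{-\gamma/2}$. This is the law of a difference of gamma variables, or zero noise if $\gamma=0$. Fix $v\ge0$ in $C_c^\infty(0,2\pi)$ with $\int v=1$. Put
$$e_k(u)=v(u)\big(e^{iku}-\hat v(-k)\big).$$
Then $\int e_k=0$, and $|\hat e_k|+|\hat e_k'|\le C_j(1+|\omega-k|)^{-j}$ for every $j$.

Choose $\varphi_k\equiv kt\pmod{2\pi}$ with $|\varphi_k|\le\pi$ and $\varphi_{-k}=-\varphi_k$. Thus $|\varphi_k|\le\pi t_k$, where $t_k=\min(1,|k|t)$. For $\tau\in[0,1]$, let $e_{k,\tau}=e_k$ if $|k|\le\Omega$. Otherwise let
$$e_{k,\tau}(u)=e^{i\tau(kt-\varphi_k)}e_k(u-\tau t),\qquad\text{so that}\quad\hat e_{k,\tau}=e^{-i\tau((\omega-k)t+\varphi_k)}\hat e_k.$$
For a small constant $\sigma>0$, put
$$V_\tau=\sigma\sum_kc_k\theta_ke_{k,\tau},\qquad p_\tau=p_*(\cdot-\iota\tau t)+V_\tau.$$
Define $f_\tau(x,0)=\frac12(\nu*p_0)(x)$ and $f_\tau(x,1)=\frac12(\nu*p_\tau)(x)$.

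When $p_0,p_1\geq0$, the function $f_0$ is the density of $(X,Y)$ for $\mu=0$ and $b_0=b_1=p_0/2$. Likewise $f_1$ is its density for $\mu=t$, the same $b_0$, and
$$b_1=\tfrac12\big[p_*(\cdot+(1-\iota)t)+V_0+V^{\rm lo}(\cdot+t)-V^{\rm lo}\big],$$
where $V^{\rm lo}$ is the part of $V_0$ with $|k|\le\Omega$. In regimes 1 and 2 we have $b_1=b_0$, so both models are randomized experiments.

Since $V_0=\sigma v(W-\int vW)$, both models satisfy Assumption 1 with $v_0=v_1=\sigma v/2$. Moreover,
$$E\|V^{\rm lo}(\cdot+t)-V^{\rm lo}\|_{H^\beta}^2\le Ct^2\Omega^{2+2d}\le C.\tag{11}$$

**Step 2: Positivity.** Let $K_0=n^{1/(2s+1)}$, $K=\max(\Omega,K_0)$ and $J=\{k:K<|k|\le K+n^{1/s}\}$. Let $V_\tau^J$ be the part of $V_\tau$ indexed by $J$, and put
$$R_J=\frac{6\sup_\tau\|V^J_\tau\|_\infty}{p_*(2\pi+1)}.$$
Define $R_{J^c}$ similarly. Apply (1) to the sums $\sum c_k\theta_ke^{iku-i\tau\varphi_k}$ and to their $\tau$-derivatives, and use the rapid decay of $\hat v$. This gives $ER_{J^c}\le C\sigma$, and $P(R_J\ge1)=O(n^{-j})$ for every $j$.

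Let $\mathcal E=\{R_{J^c}\le1\}$ and $\chi=\min(1,(2-R_J)_+)$. On $\mathcal E\cap\{R_J\le2\}$, every $p_\tau$ is positive, and $f_\tau$ is a probability density with $f_\tau\ge c/(1+x^2)$.

Fix $\sigma$ so that $P(\mathcal E,\chi=1)\ge0.99$ for large $n$. By (11), if $L$ is large enough, both endpoint models lie in $\mathcal M(W)$ with probability at least $0.98$.

**Step 3: Gaussian integration by parts.** Write $f_\tau=f_\tau^\circ+\sum_{k\in J}\theta_kh_k$, where $f_\tau^\circ$ collects all other terms and the $h_k$ depend on $\tau$. A dot denotes $\partial_\tau$. The functions $\dot f^\circ$, $h_k$ and $\dot h_k$ all integrate to zero. Use the norm $\|h\|^2=\sum_y\int|h(x,y)|^2(1+x^2)dx$ and its tensor square.

Condition on the coefficients outside $J$, and assume $\mathcal E$. Let
$$\bar f_\tau(z_1,\dots,z_n)=E_J\Big[\chi\prod_if_\tau(z_i)\Big],$$
where $E_J$ averages over the coefficients in $J$. Differentiate in $\tau$, and apply $E[\theta_kF]=E[\partial F/\partial\theta_{-k}]$, with Wirtinger derivatives. This gives
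$$\partial_\tau\bar f_\tau=E_J\bigg[\prod_if_\tau(z_i)\bigg\{\chi\sum_i\frac{\dot f^\circ(z_i)}{f_\tau(z_i)}+\chi\sum_{i\ne i'}\frac{\Theta(z_i,z_{i'})}{f_\tau(z_i)f_\tau(z_{i'})}+\sum_i\frac{\Xi(z_i)}{f_\tau(z_i)}\bigg\}\bigg],$$
where
$$\Theta=\sum_{k\in J}\dot h_k\otimes h_{-k},\qquad\Xi=\sum_{k\in J}\frac{\partial\chi}{\partial\theta_{-k}}\dot h_k.$$
The integrand vanishes when $R_J>2$. Under $f_\tau^{\otimes n}$, the first and third sums have independent centered terms, and the second is a degenerate U-statistic. Bounding each by its standard deviation,
$$\|\partial_\tau\bar f_\tau\|_{L^1}\le C\big(\sqrt n\,\|\dot f^\circ\|+n\|\Theta\|+\sqrt n\,E_J\|\Xi\|\big).\tag{12}$$

By Step 1, $\hat h_k$ and its $\omega$-derivative are bounded by $C|k|^{-s-1/2}(1+|\omega-k|)^{-2}$. The same holds for $\dot h_k$ with an additional factor $t_k$. Since $\sum_k(1+|\omega-k|)^{-2}\le C$, Plancherel's identity and the Cauchy–Schwarz inequality give
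$$\|\Theta\|^2\le C\sum_{k>K}t_k^2k^{-4s-2}.$$
Orthogonality of the $\theta_k$ gives
$$E\|\dot f^\circ\|^2\le C\Big(\iota t^2+\sum_{\Omega<k\le K}t_k^2k^{-2s-1}+n^{-2}\Big).$$
Finally, $\chi$ is $C$-Lipschitz in $\theta$, because $\sum c_k^2<\infty$. So $\|\Xi\|\le C\,\mathbb I[R_J\ge1]$.

Integrating (12) over $\tau$ and over the remaining coefficients yields
$$E\big[\mathbb I_{\mathcal E}\|\bar f_1-\bar f_0\|_{L^1}\big]\le C\sqrt\Delta+o(1),\tag{13}$$
where
$$\Delta=\iota nt^2+n\sum_{\Omega<k\le K}t_k^2k^{-2s-1}+n^2\sum_{k>K}t_k^2k^{-4s-2}.$$

**Step 4: Choice of $t$.** Summing the series gives the following bounds.

- In regime 1, $\Delta\le C(t^2K_0^3+n^2t^{4s+1}\log(e/t))$, and $K_0^3\le n^{4/(4s+1)}$.
- In regime 2, $\Delta\le Ct^2K_0^3$, with an additional factor $\log n$ if $s=1$.
- In regime 3, $\Omega\le K_0$ and $\Delta\le Cnt^2\Omega^{2-2s}=Ct^2\Omega^{2+2d}$.
- In regime 4, $K=\Omega$ and $\Delta\le Cn^2t^2\Omega^{1-4s}=Ct^2\Omega^{2+2d}$.

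In regimes 3 and 4, $\Omega^{1+d}=n^\kappa$. So in every regime, $t=c\,n^{-\kappa}/\ell_n$ with $c$ small makes (13) at most $0.1$ for large $n$.

Given an estimator $\tilde\mu$, let
$$\mathrm{err}(W)=P_{f_0}(|\tilde\mu|\ge t/2)+P_{f_1}(|\tilde\mu-t|\ge t/2).$$
The two events cover the sample space, so $E[\mathbb I_{\mathcal E}\,\chi\,\mathrm{err}]\ge0.99-0.1$. Since $\mathrm{err}\le2$, we have $\mathrm{err}\ge1/4$ with probability at least $0.32$. With probability at least $0.3$, both models also lie in $\mathcal M(W)$. One of them then satisfies $E|\tilde\mu-\mu|\ge t/16$. ∎
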